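\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\xs}{x^\star}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\title{Bregman Symmetry and the Acceleration of Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent has error $O(1/N)$ on convex functions that are smooth relative to a kernel $h$, and this rate cannot be improved for general kernels. We show that it can be improved polynomially whenever the Bregman divergence of $h$ is symmetric up to a constant factor. Let $\alpha=\inf D_h(x,y)/D_h(y,x)$ be the symmetry coefficient. A recursive dual over-relaxation method attains the rate $N^{-1-\alpha/12}$, and a momentum method attains $N^{-2\alpha}$ for $\alpha\ge1/2$. Both bounds are global and have absolute constants. Conversely, no first-order method, even a randomized one, beats $N^{-1-2\alpha/(1+\alpha)}$ on this class of kernels. The optimal exponent is therefore $1+\Theta(\alpha)$ near $\alpha=0$ and $2-\Theta(1-\alpha)$ near $\alpha=1$. For the kernel $\|x\|_q^q$ with $1<q\le2$, the optimal exponent is exactly $q$.
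\end{abstract}

\section{Introduction}
We study the convex problem
\[
\min_{x\in\R^d}F(x):=f(x)+g(x),
\]
where $g$ is proper, closed and convex, and the smoothness of $f$ is measured against a \emph{kernel}. A kernel is a differentiable, strictly convex function $h:\R^d\to\R$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We write $f\in\mathcal F_L(h)$ if both $f$ and $Lh-f$ are convex. Such an $f$ is differentiable, because these two convex functions have a differentiable sum. Throughout, $\xs$ is a minimizer of $F$ and $x_0\in\dom g$ is the starting point.

The Bregman divergence of $h$ and its asymmetry are
\[
D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad
\Delta_h(x,y):=D_h(y,x)-D_h(x,y).
\]
The \emph{symmetry coefficient} of Bauschke, Bolte and Teboulle~\cite{BBT} is
\[
\alpha(h):=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}\in[0,1],
\qquad\text{so that}\qquad
\sup_{x\ne y}\frac{|\Delta_h(x,y)|}{D_h(x,y)}=\frac1{\alpha(h)}-1 .
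\]

To measure complexity, take $g=0$. A method knows $h$, $x_0$, $L$ and a number $H>0$, may use randomness, and returns a point $\hat x$ after $N$ evaluations of $(f,\nabla f)$. Let $\mathcal R_N(h)$ be the infimum of all $r$ such that, for every $(x_0,L,H)$, some method guarantees
\[
\mathbb E f(\hat x)-f(\xs)\le rLH
\]
for all $f\in\mathcal F_L(h)$ having a minimizer with $D_h(\xs,x_0)\le H$. Define
\[
\mathcal R_N(\alpha):=\sup\{\mathcal R_N(h):\ d\ge1,\ \alpha(h)\ge\alpha\},\qquad
\gamma^\star(\alpha):=\liminf_{N\to\infty}\frac{-\ln\mathcal R_N(\alpha)}{\ln N}.
\]
Exponent $1$ is the rate of mirror descent, and exponent $2$ is Nesterov's Euclidean rate~\cite{Nes}. We ask how much asymmetry acceleration can tolerate.

\subsection{Related Work}
Our starting point is the work of Chen and Xu~\cite{CX}. In the Euclidean setting, they show that if the relative asymmetry $|\Delta_f|/D_f$ vanishes at the minimizer, then the constant $c$ in the accelerated rate $1-c/\sqrt\kappa$ improves asymptotically. They call this property local asymptotic symmetry (LAS). We apply the same ratio to the kernel, where it turns out to control the exponent of the rate.

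The $O(1/N)$ rate under relative smoothness is proved in~\cite{BBT,LFN}. In~\cite{BBT}, the symmetry coefficient enlarges the admissible step size by the factor $1+\alpha$, which affects only the constant. Dragomir, Taylor, d'Aspremont and Bolte~\cite{DTAB} show that $1/N$ is optimal for Bregman first-order methods over all kernels. Aguirre and Ostrovskii~\cite{AO} rule out acceleration for the entropy, whose symmetry coefficient is zero.

Known accelerated rates use other hypotheses. These include triangle scaling~\cite{HRX}, a generalized Cauchy--Schwarz inequality~\cite{CLWXY}, and compatibility conditions whose constants enter the rates of adaptive methods~\cite{XC,Sci}. Such hypotheses can be restrictive. For instance, triangle scaling on all of $\R^d$ forces $\sup_yD_h(y+v/2,y)\le C\inf_zD_h(z+v,z)$. This fails for $\|x\|_2^4+\|x\|_2^2$ and for $\|x\|_q^q$ with $q\ne2$, although these kernels have $\alpha(h)>0$. We know of no earlier improvement of the exponent $1$ under the assumption $\alpha(h)>0$ alone.

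Our recursion borrows the idea of placing one long step between shorter schedules. This idea underlies the silver step sizes~\cite{AP} and the composition rules of~\cite{ZJ,GSW} for Euclidean gradient descent. There the long step follows one gradient. Here it follows the dual displacement of a whole block of iterations.

\subsection{Approach and Contribution}
The main result is the following.

\begin{theorem}[Symmetry controls the exponent]\label{thm:main}
For every $\alpha\in(0,1]$ and $N\ge1$,
\[
\frac{\alpha}{5632}\,N^{-1-\frac{2\alpha}{1+\alpha}}
\ \le\ \mathcal R_N(\alpha)\ \le\
522\,N^{-\max\{1+\alpha/12,\;2\alpha\}}.
\]
Consequently, for every $\alpha\in[0,1]$,
\[
\frac{\alpha}{12}\le\gamma^\star(\alpha)-1\le2\alpha,
\qquad
\frac{1-\alpha}{2}\le2-\gamma^\star(\alpha)\le2(1-\alpha).
\]
In particular, $\gamma^\star(\alpha)>1$ if and only if $\alpha>0$, and $\gamma^\star(\alpha)=2$ if and only if $\alpha=1$.
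\end{theorem}

The first three contributions below prove this theorem, and the fourth sharpens it for power kernels.

\begin{enumerate}
\item \textbf{DOR: acceleration under any bounded asymmetry.}\\
Dual over-relaxation (DOR) has fixed coefficients and uses only Bregman gradient steps and the maps $\nabla h$, $\nabla h^*$. It handles composite problems. Under relative strong convexity, its complexity is sublinear in the condition number.

\item \textbf{ABG: nearly full acceleration for nearly symmetric kernels.}\\
The accelerated Bregman gradient (ABG) scheme, with a reduced step size, has rate $N^{-2\alpha}$. A two-point LAS condition gives the local rate $1-c/\sqrt\kappa$.

\item \textbf{A polynomial cost for any asymmetry.}\\
The lower bound uses the explicit kernel $\|x\|_q^q$. It applies to randomized methods that know the kernel and may query anywhere.

\item \textbf{The exact exponent for power kernels.}\\
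A level method matches this lower bound up to logarithms. Hence every number in $(1,2]$ is the dimension-free optimal exponent of a power kernel.
\end{enumerate}

We do not determine $\gamma^\star(\alpha)$ exactly for $0<\alpha<1$. Its distances to $1$ and to $2$ are determined up to absolute factors. Table~\ref{tab} compares the rates.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Kernel & Reference & Order of the error\\
\midrule
Mirror descent & arbitrary & \cite{BBT,LFN} & $N^{-1}$\\
Nesterov & quadratic & \cite{Nes} & $N^{-2}$\\
\midrule
\textbf{DOR} & $\alpha(h)\ge\alpha>0$ & Sec.~\ref{sec:dor} & $N^{-1-\alpha/12}$\\
\textbf{ABG} & $\alpha(h)\ge\alpha\ge1/2$ & Sec.~\ref{sec:abg} & $N^{-2\alpha}$\\
\textbf{Any method} & $\|x\|_q^q$, $1<q\le2$ & Sec.~\ref{sec:lower} & at least $N^{-q}$\\
\textbf{Level method} & $\|x\|_q^q$, $1<q\le2$ & Sec.~\ref{sec:exact} & $N^{-q}\ln^4N$\\
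\bottomrule
\end{tabular}
\caption{Dimension-free worst-case errors, in units of $LH$.}
\label{tab}
\end{table}

\subsection{Preliminaries}
We abbreviate $D=D_h$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The conjugate $h^*$ is again a kernel, $\nabla h^*=(\nabla h)^{-1}$, and
\begin{equation}\label{eq:dual}
D(u,x)=h(u)-\langle\nabla h(x),u\rangle+h^*(\nabla h(x))
=D_{h^*}(\nabla h(x),\nabla h(u)).
\end{equation}
In particular, $\alpha(h^*)=\alpha(h)$.

Let $\ell_y(x):=f(y)+\langle\nabla f(y),x-y\rangle$. Every $f\in\mathcal F_L(h)$ satisfies
\begin{equation}\label{eq:model}
\ell_y(x)\le f(x)\le\ell_y(x)+LD(x,y).
\end{equation}
We use the three-point inequality of Chen and Teboulle~\cite{CT}: if $\Psi$ is proper, closed and convex and $x^+=\argmin_z\{\Psi(z)+D(z,x)\}$, then
\begin{equation}\label{eq:three}
\Psi(x^+)+D(x^+,x)+D(u,x^+)\le\Psi(u)+D(u,x)\qquad\text{for all }u.
\end{equation}

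Symmetry limits the growth of $D$ along rays. Estimates of this kind are known from the geometry of Monge--Amp\`ere sections~\cite{FM}.

\begin{lemma}\label{lem:scale}
Let $\alpha(h)\ge\alpha>0$ and $p:=1+1/\alpha$. For all $x,v\in\R^d$,
\[
D(x+tv,x)\le
\begin{cases}
t^{1+\alpha}D(x+v,x),&0\le t\le1,\\
t^{p}D(x+v,x),&t\ge1.
\end{cases}
\]
The same bounds hold for $D_{h^*}$.
\end{lemma}
\begin{proof}
Put $\psi(t)=D(x+tv,x)$. Then $t\psi'(t)=\psi(t)+D(x,x+tv)$, so
\[
(1+\alpha)\psi(t)\le t\psi'(t)\le p\,\psi(t).
\]
Thus $\psi(t)/t^{1+\alpha}$ is nondecreasing and $\psi(t)/t^p$ is nonincreasing for $t>0$.
\end{proof}

\subsection{Main idea}
A Bregman gradient step of length $A$ satisfies a single inequality that implies its convergence rate. We regard any procedure satisfying this inequality as a step of length $A$. Take three such steps in a row, and stretch the middle one by a factor $\omega>1$ in the dual space. By Lemma~\ref{lem:scale}, the cost of stretching is bounded by a multiple of the decrease of $F$ during the middle step. For $\omega-1$ of order $\alpha$, the three steps together satisfy the original inequality, with a length larger than the sum of their lengths. The construction can then be repeated, and a fixed gain on each of $\Theta(\ln N)$ levels gives a power of $N$.

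\section{DOR: Method and Convergence}\label{sec:dor}
In this section $f\in\mathcal F_L(h)$, $\alpha(h)\ge\alpha>0$ and $p=1+1/\alpha$.

\subsection{Algorithm}
The Bregman gradient step of length $A>0$ is
\[
P_A(x):=\argmin_z\{A(\ell_x(z)+g(z))+D(z,x)\}.
\]
Let $\omega>1$ be the solution of $\omega^{1/\alpha}=1+1/\omega$. It is unique by monotonicity, and $\omega\le(1+\sqrt5)/2$. With $\lambda:=1+\sqrt{1+\omega}$, we have
\begin{equation}\label{eq:param}
\omega^p-\omega=1,\qquad\lambda^2=2\lambda+\omega<7.
\end{equation}
Algorithm~\ref{alg:dor} defines maps $T_j$ recursively. Evaluating $T_j$ requires storage for $O(j+1)$ vectors.

\begin{algorithm}[htbp]
\caption{DOR: evaluation of $T_j(x)$}
\label{alg:dor}
\begin{algorithmic}[1]
\Require $x\in\R^d$, depth $j\ge0$, parameters $L,\alpha$
\State \textbf{if} $j\le1$ \textbf{then return} $P_A(x)$ with $A=\lambda^{j-1}/L$
\State $z_1\gets T_{j-1}(x)$
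\State $z_2\gets T_{j-2}(z_1)$
\State $y\gets\nabla h^*\bigl(\nabla h(z_1)+\omega(\nabla h(z_2)-\nabla h(z_1))\bigr)$
\State \textbf{return} $T_{j-1}(y)$
\end{algorithmic}
\end{algorithm}

\subsection{Composition Property}
\begin{definition}
Let $A>0$. A map $T:\R^d\to\dom F$ is an \emph{$A$-step} if
\begin{equation}\label{eq:step}
A\bigl(F(Tx)-F(u)\bigr)\le D(u,x)-D(u,Tx)
\qquad\text{for all }x\in\R^d,\ u\in\dom F.
\end{equation}
\end{definition}
For $A\le1/L$, the map $P_A$ is an $A$-step. To see this, apply \eqref{eq:three} with $\Psi=A(\ell_x+g)$, and use the upper bound in \eqref{eq:model} at $P_A(x)$ and the lower bound at $u$.

\begin{lemma}\label{lem:comp}
Let $S_i$ be an $A_i$-step for $i=1,2,3$, let $\omega\ge1$, and set $A=A_1+\omega A_2+A_3$. Given $x$, define
\[
z_1=S_1x,\quad z_2=S_2z_1,\quad
\nabla h(y)=(1-\omega)\nabla h(z_1)+\omega\nabla h(z_2),\quad z_3=S_3y.
\]
Then $x\mapsto z_3$ is an $A$-step, provided that
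\begin{equation}\label{eq:cond}
(\omega^p-\omega)\,A_2A\le A_1A_3.
\end{equation}
\end{lemma}
\begin{proof}
Write $F_i=F(z_i)$ and $\delta=D(z_1,z_2)$.

\medskip\noindent\textbf{The cost of over-relaxation.}
By \eqref{eq:dual} and the definition of $y$, the quantity
\[
J:=D(u,y)-\omega D(u,z_2)+(\omega-1)D(u,z_1)
\]
does not depend on $u$. The choice $u=z_2$ gives $J\ge D(z_2,y)$, and the choice $u=z_1$ gives $J=D(z_1,y)-\omega\delta$. Lemma~\ref{lem:scale} for $h^*$, at the base point $\nabla h(z_1)$, gives $D(z_1,y)\le\omega^p\delta$. Hence
\begin{equation}\label{eq:J}
D(z_2,y)\le J\le(\omega^p-\omega)\delta.
\end{equation}

\noindent\textbf{Comparison of the three values.}
Apply \eqref{eq:step} to $S_2$ with $u=z_1$, and to $S_3$ with $u=z_2$. Using \eqref{eq:J}, we get
\begin{equation}\label{eq:values}
F_1-F_2\ge\frac{\delta}{A_2},\qquad F_3-F_2\le\frac{J}{A_3}.
\end{equation}

\noindent\textbf{Summation.}
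For $u\in\dom F$, add the three inequalities \eqref{eq:step} with weights $1,\omega,1$:
\[
A_1F_1+\omega A_2F_2+A_3F_3-AF(u)\le D(u,x)-D(u,z_3)+J.
\]
The left side equals
\[
A(F_3-F(u))+A_1(F_1-F_2)-(A-A_3)(F_3-F_2).
\]
Therefore \eqref{eq:values} yields
\[
A(F_3-F(u))\le D(u,x)-D(u,z_3)+\frac{A}{A_3}J-\frac{A_1}{A_2}\delta.
\]
By \eqref{eq:J} and \eqref{eq:cond}, the last two terms have a nonpositive sum.
\end{proof}

\subsection{Convergence}
\begin{theorem}[$N^{-1-\alpha/12}$ convergence]\label{thm:dor}
Let $\rho=1+\sqrt2$ and $\gamma=\ln\lambda/\ln\rho$. Then $\gamma\ge1+\alpha/12$. For $N\ge1$ and $j=\lfloor\log_\rho N\rfloor$, the point $\hat x=T_j(x_0)$ costs at most $N$ gradient evaluations and satisfies
\begin{equation}\label{eq:dor}
F(\hat x)-F(\xs)\le\frac{7L}{N^{\gamma}}\bigl(D(\xs,x_0)-D(\xs,\hat x)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $B_j=\lambda^{j-1}/L$. We claim that $T_j$ is a $B_j$-step. This holds for $j\le1$ because $B_j\le1/L$. For $j\ge2$, \eqref{eq:param} gives
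\[
B_j=2B_{j-1}+\omega B_{j-2},\qquad(\omega^p-\omega)B_{j-2}B_j=B_{j-1}^2,
\]
so the claim follows by induction from Lemma~\ref{lem:comp}.

The gradient counts satisfy $n_0=n_1=1$ and $n_j=2n_{j-1}+n_{j-2}$. Since $\rho^2=2\rho+1$, we have $n_j\le\rho^j\le N$. Also $\lambda^{j+1}=\rho^{\gamma(j+1)}\ge N^\gamma$, so $B_j\ge N^\gamma/(7L)$. Taking $u=\xs$ in \eqref{eq:step} proves \eqref{eq:dor}.

It remains to bound $\gamma$. The logarithmic mean lies between the geometric and arithmetic means, so $\ln\omega\le(\omega-1)/\sqrt\omega$ and $\ln(1+1/\omega)\ge2/(2\omega+1)$. As $\omega\le(1+\sqrt5)/2$,
\[
\alpha=\frac{\ln\omega}{\ln(1+1/\omega)}
\le(\omega-1)\frac{2\omega+1}{2\sqrt\omega}\le\frac53(\omega-1).
\]
Thus $\gamma\ge\log_\rho\bigl(1+\sqrt{2+3\alpha/5}\bigr)$. The right side is concave in $\alpha$, equals $1$ at $\alpha=0$, and exceeds $1.089>13/12$ at $\alpha=1$. It is therefore at least $1+\alpha/12$.
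\end{proof}

Suppose now that $f-\mu h$ is convex for some $\mu>0$, and let $\kappa=L/\mu$. Since $-\nabla f(\xs)\in\partial g(\xs)$,
\begin{equation}\label{eq:growth}
F(x)-F(\xs)\ge\mu D(x,\xs).
\end{equation}
The known bound for mirror descent is $O(\kappa\ln(1/\varepsilon))$ gradients~\cite{LFN}. DOR lowers the power of $\kappa$.

\begin{corollary}[Accelerated linear convergence]
Let $0<\varepsilon\le1/2$. If $f-\mu h$ is convex, then repeating DOR with $N=\lceil(7\kappa/\alpha)^{1/\gamma}\rceil$ reduces $D(\xs,\cdot)$ by the factor $\varepsilon$ in
\[
O\bigl((\kappa/\alpha)^{1/(1+\alpha/12)}\ln(1/\varepsilon)\bigr)
\]
gradient evaluations.
\end{corollary}
\begin{proof}
By \eqref{eq:growth}, the left side of \eqref{eq:dor} is at least $\alpha\mu D(\xs,\hat x)$. Hence each run halves $D(\xs,\cdot)$.
\end{proof}

\section{ABG: Method and Convergence for Nearly Symmetric Kernels}\label{sec:abg}
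The exponent of DOR stays away from $2$ as $\alpha\to1$. In that regime momentum does better. In this section $f\in\mathcal F_L(h)$ and $\alpha(h)\ge\alpha\ge1/2$, so $p=1+1/\alpha\le3$.

\subsection{Algorithm}
Algorithm~\ref{alg:abg} is the scheme of Auslender--Teboulle~\cite{AT} and Tseng~\cite{Ts}, with the step size reduced by a factor of order $N^{2-2\alpha}$. The balance behind this choice is that of Nemirovskii and Nesterov~\cite{NN} for H\"older smooth functions and uniformly convex prox-functions. Here both exponents come from symmetry.

\begin{algorithm}[htbp]
\caption{ABG}
\label{alg:abg}
\begin{algorithmic}[1]
\Require $x_0$, horizon $N$, parameters $L,\alpha$
\State $z_0\gets x_0$,\quad $\eta\gets N^{2\alpha-2}/(192L)$
\For{$k=0,\ldots,N-1$}
\State $\theta_k\gets2/(k+2)$,\quad $y_k\gets(1-\theta_k)x_k+\theta_kz_k$
\State $z_{k+1}\gets\argmin_z\{2\eta(k+1)(\ell_{y_k}(z)+g(z))+D(z,z_k)\}$
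\State $x_{k+1}\gets(1-\theta_k)x_k+\theta_kz_{k+1}$
\EndFor
\State \textbf{return} $x_N$
\end{algorithmic}
\end{algorithm}

We will use the following bound twice. For $0\le k<N$ and $1\le r\le2$,
\begin{equation}\label{eq:weights}
(k+1)(k+2)\theta_k^r\le2^r(2N)^{2-r}=4N^{2-r}.
\end{equation}

\subsection{Change of the base point}
The step $z_{k+1}-z_k$ is computed at $z_k$ but applied at $y_k$. The next lemma bounds the cost of moving it.

\begin{lemma}\label{lem:transport}
For all $a,b,u,y,z,s\in\R^d$, $\theta\in[0,1]$ and $N\ge1$,
\begin{align}
D(a,b)&\le6D(u,a)+2D(u,b),\label{eq:tri}\\
D(y+\theta s,y)&\le\theta^{1+\alpha}N^{-\alpha}\bigl(6D(y,z)+48N\,D(z+s,z)\bigr).\label{eq:transport}
\end{align}
\end{lemma}
\begin{proof}
Let $S(z,v)=h(z+v)+h(z-v)-2h(z)$. For every base point $b$,
\begin{equation}\label{eq:S}
S(z,v)=D(z+v,b)+D(z-v,b)-2D(z,b).
\end{equation}
The choice $b=z$ shows that $S(z,\cdot)$ obeys the bounds of Lemma~\ref{lem:scale}, and that $D(z+v,z)\le S(z,v)$. The choice $b=z+v$ gives
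\begin{equation}\label{eq:S2}
S(z,v)\le(2^p-2)D(z,z+v)\le6D(z,z+v)\le12D(z+v,z).
\end{equation}
By \eqref{eq:S}, $D(a,b)\le S(u,a-u)+2D(u,b)$. Together with \eqref{eq:S2}, this is \eqref{eq:tri}.

The point $y\pm v$ is the midpoint of $2y-z$ and $z\pm2v$. Using \eqref{eq:S} with base point $z$ and the convexity of $D(\cdot,z)$, we obtain
\[
S(y,v)\le D(2y-z,z)-2D(y,z)+\tfrac12S(z,2v)\le6D(y,z)+4S(z,v).
\]
Set $t=N^{1/p}\ge1$, so that $t^{1+\alpha}=N^\alpha$. Then
\[
D(y+\theta s,y)\le(\theta/t)^{1+\alpha}S(y,ts)
\le\theta^{1+\alpha}N^{-\alpha}\bigl(6D(y,z)+4N\,S(z,s)\bigr),
\]
and \eqref{eq:S2} gives \eqref{eq:transport}.
\end{proof}

\subsection{Convergence}
\begin{theorem}[$N^{-2\alpha}$ convergence]\label{thm:abg}
The output of Algorithm~\ref{alg:abg} satisfies
\[
F(x_N)-F(\xs)\le522\,L\,D(\xs,x_0)\,N^{-2\alpha}.
\]
\end{theorem}
\begin{proof}
Let $A_k=\eta k(k+1)$, so that $(1-\theta_k)A_{k+1}=A_k$ and $\theta_kA_{k+1}=2\eta(k+1)$. Define
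\[
E_k=A_k(F(x_k)-F(\xs))+D(\xs,z_k),\qquad
\bar E_k=\max_{j\le k}E_j,\qquad\delta_k=D(z_{k+1},z_k).
\]
By \eqref{eq:model} and convexity,
\[
F(x_{k+1})\le(1-\theta_k)F(x_k)+\theta_k(\ell_{y_k}+g)(z_{k+1})+LD(x_{k+1},y_k).
\]
Multiply by $A_{k+1}$ and apply \eqref{eq:three} with $u=\xs$. This gives
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k+LA_{k+1}D(x_{k+1},y_k)-\delta_k.
\end{equation}

The point $y_k$ is a convex combination of $z_0,\ldots,z_k$. Hence \eqref{eq:tri} with $u=\xs$ gives
\[
D(y_k,z_k)\le\max_{j\le k}D(z_j,z_k)\le8\bar E_k.
\]
Since $x_{k+1}=y_k+\theta_k(z_{k+1}-z_k)$, inequalities \eqref{eq:transport} and \eqref{eq:weights} yield
\[
LA_{k+1}D(x_{k+1},y_k)\le192L\eta N^{1-2\alpha}(\bar E_k+N\delta_k)=\bar E_k/N+\delta_k.
\]
By \eqref{eq:energy}, $\bar E_{k+1}\le(1+1/N)\bar E_k$, so $E_N\le eD(\xs,x_0)$. Finally, $A_N\ge N^{2\alpha}/(192L)$ and $192e<522$.
\end{proof}

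The proof localizes, which gives a counterpart for kernels of the LAS result in~\cite{CX}. The hypothesis below lets both points vary, and it replaces the assumption on $\alpha(h)$.

\begin{corollary}[Two-point LAS]
Let $h$ be any kernel with $\Delta_h(x,y)/D_h(x,y)\to0$ as $x,y\to\xs$, $x\ne y$. Let $f\in\mathcal F_L(h)$ with $f-\mu h$ convex. Run Algorithm~\ref{alg:abg} with $\eta=1/(384L)$, restarting every $N=\lceil65\sqrt\kappa\rceil$ steps. If $x_0$ is close enough to $\xs$, every run halves $D(\xs,\cdot)$.
\end{corollary}
\begin{proof}
Define $\alpha\in(1/2,1)$ by $N^{2-2\alpha}=2$. On some ball $U$ around $\xs$, all pairs satisfy $D(x,y)\ge\alpha D(y,x)$. Lemma~\ref{lem:scale} for $D$ then holds on segments in $U$.

The proof of Theorem~\ref{thm:abg} uses finitely many segments, whose endpoints are fixed affine combinations of $\xs$ and the iterates. The iterates depend continuously on $x_0$ and all equal $\xs$ when $x_0=\xs$. So the proof applies for $x_0$ near $\xs$, and \eqref{eq:growth} gives
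\[
D(\xs,x_N)\le\frac2\mu\bigl(F(x_N)-F(\xs)\bigr)\le\frac{2088\,\kappa}{N^2}D(\xs,x_0)\le\frac12D(\xs,x_0).
\]
By \eqref{eq:dual} and the strict convexity of $h^*$, the sublevel sets of $D(\xs,\cdot)$ form a neighborhood basis of $\xs$. Hence the argument can be repeated.
\end{proof}

\section{A Family of Hard Instances}\label{sec:lower}
From now on, $1<q\le2$, $h(x)=\|x\|_q^q$ and $g=0$.

\subsection{Symmetry of power kernels}
Symmetry coefficients of homogeneous kernels are studied in~\cite{NG}. We need an explicit bound that tends to $1$ as $q\to2$.

\begin{lemma}\label{lem:power}
In every dimension, $\alpha(\|\cdot\|_q^q)\ge(q-1)/(3-q)$.
\end{lemma}
\begin{proof}
Since $D$ is a sum over coordinates, we may take $d=1$. Put $\epsilon=q-1$ and let $a<b$. By reflection we may assume $|a|\le b$. Let $a+\sigma(b-a)$ be the mean of the probability density on $[a,b]$ proportional to $|s|^{\epsilon-1}$. Taylor's formula gives
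\[
\frac{D(a,b)}{D(b,a)}=\frac{\int_a^b(s-a)|s|^{\epsilon-1}\,ds}{\int_a^b(b-s)|s|^{\epsilon-1}\,ds}=\frac{\sigma}{1-\sigma}.
\]
It suffices to prove $\epsilon/2\le\sigma\le1/2$.

If $a\ge0$, the density is nonincreasing, so $\sigma\le1/2$. Its quotient by $(s-a)^{\epsilon-1}$ is nondecreasing, so its mean is at least that of the density proportional to $(s-a)^{\epsilon-1}$. Thus $\sigma\ge\epsilon/(1+\epsilon)\ge\epsilon/2$.

If $a<0$, rescale to $b=1$ and $a=-e^{-2u}$ with $u\ge0$. Integration gives
\[
\sigma=\frac1{1+\epsilon}\left(\frac{\epsilon}{1+e^{-2\epsilon u}}+\frac{e^{-2u}}{1+e^{-2u}}\right)
=\frac12-\frac{\tanh u-\epsilon\tanh(\epsilon u)}{2(1+\epsilon)}.
\]
Since $\epsilon\tanh u\le\tanh(\epsilon u)\le\tanh u$, the last numerator lies in $[0,1-\epsilon^2]$.
\end{proof}

\begin{remark}[Kernels covered by DOR]
By conjugation, $\alpha(|\cdot|^r)\ge1/(2r-3)$ for $r\ge2$. The inequality $D(x,y)\ge\alpha D(y,x)$ is preserved by nonnegative sums, integrals and affine substitutions. Moreover, $\|x\|_2^r$ is a multiple of the spherical average of $|\langle\xi,x\rangle|^r$. Hence every kernel $\sum_i\|B_ix-b_i\|_2^{r_i}$ with $r_i>1$ has a positive symmetry coefficient, bounded below in terms of $\min r_i$ and $\max r_i$ only. This includes the quartic kernel and finite element $r$-Laplace energies, independently of the mesh.
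\end{remark}

\subsection{Construction}
We use a smoothed maximum with hidden directions, as is customary for oracle lower bounds~\cite{GN,WS}. The smoothing width must grow with the size of each coordinate, because the curvature of $|s|^q$ decays. Define
\[
\nu(\tau,s):=\max_{0\le\beta\le1}\{(2\beta-\beta^2)\tau_+-2\beta s\},\qquad\phi:=\nu^q.
\]
Both functions are nonnegative, jointly convex and nondecreasing in $\tau$. For $\tau\le0$ we have $\nu=2s_-$. For $\tau>0$,
\[
\nu(\tau,s)=
\begin{cases}
\tau-2s,&s\le0,\\
(\tau-s)^2/\tau,&0\le s\le\tau,\\
0,&s\ge\tau.
\end{cases}
\]

Fix $N\ge1$, and set $m=2(N+1)$ and $M=2m^{q+1}$. Let $d\ge17m^4$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(r)=\min\{r_+/M,1\}$. Given distinct indices $\pi_1,\ldots,\pi_m\in\{1,\ldots,d\}$, set $t_{\pi_j}=j-1$, and set $t_i=m$ for all other $i$. Define
\[
G(x,t):=\frac{m-t}8+\sum_{i=1}^d\phi(t-t_i,x_i)+\chi\bigl(t+h(x)-M\bigr),
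\]
\[
f_k(x):=\min_{0\le t\le k}G(x,t)\quad(1\le k\le m),\qquad f:=f_m.
\]
The term with $\chi$ prevents queries of large norm from exposing the hidden indices.

\begin{lemma}\label{lem:hard}
Let $L=11/(q-1)$ and $1\le k\le m$.
\begin{enumerate}
\item[(i)] $f_k\in\mathcal F_L(h)$.
\item[(ii)] $\min f=0$, attained at a point $\xs$ with $D(\xs,0)=h(\xs)=m^{q+1}$.
\item[(iii)] $f_k\ge(m-k)/8$, and $f_k$ depends on $\pi$ only through $\pi_1,\ldots,\pi_k$.
\item[(iv)] $f=f_k$ on the open set $U_k:=\{x:x_{\pi_k}<1/2\}\cup\{x:h(x)>2M\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $G$ is jointly convex, so $f_k$ is convex. Since $Lh-f_k=\max_t(Lh-G(\cdot,t))$, it suffices to show that $Lh-G(\cdot,t)$ is convex for each $t\ge0$.

First, $\frac6{q-1}|s|^q-\phi(\tau,s)$ is convex in $s$. For $\tau\le0$ this is clear from $\phi=2^qs_-^q$. For $\tau>0$, the function $\phi(\tau,\cdot)$ is $C^1$, vanishes for $s\ge\tau$, and satisfies
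\[
\partial_s^2\phi=
\begin{cases}
4q(q-1)(\tau-2s)^{q-2},&s<0,\\
2q(2q-1)(\tau-s)^{2q-2}\tau^{-q},&0<s<\tau.
\end{cases}
\]
Both expressions are at most $6q|s|^{q-2}$, as required.

Second, $\frac5{q-1}h-\chi(t+h-M)$ is convex. Let $\psi$ be the restriction of $h$ to a line. Outside a finite set, the Cauchy--Schwarz inequality gives $(\psi')^2\le\frac q{q-1}\psi\psi''$. Also $0\le\chi'\le1$ and $\chi''\le1/M$, and $\chi''(t+\psi-M)=0$ when $\psi>2M$. Thus, outside a finite set, the $C^1$ function $\chi(t+\psi-M)$ has second derivative
\[
\chi'\psi''+\chi''(\psi')^2\le\Bigl(1+\frac{2q}{q-1}\Bigr)\psi''\le\frac5{q-1}\psi''.
\]
Adding the two bounds proves (i).

(ii) We have $G\ge0$ for $t\le m$. Let $\xs$ have entries $m$ at $\pi_1,\ldots,\pi_m$ and zeros elsewhere. Then every term of $G(\xs,m)$ vanishes.

(iii) The lower bound is immediate. If $t\le k$ and $i\notin\{\pi_1,\ldots,\pi_k\}$, then $t-t_i\le0$. The corresponding term is $2^q(x_i)_-^q$, whether or not $i$ is a hidden index.

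(iv) If $\tau\ge1$ and $s<1/2$, then $\nu\ge1/4$ and $\partial_\tau\nu=1-s_+^2/\tau^2\ge3/4$. Hence $\partial_\tau\phi\ge3/16$. So if $x_{\pi_k}<1/2$, the term with $i=\pi_k$ has slope at least $3/16$ for $t\ge k$. If $h(x)>2M$, the term with $\chi$ has slope $1$ for $t\ge0$. The only decreasing term of $G(x,\cdot)$ has slope $-1/8$. In both cases $G(x,\cdot)$ increases on $[k,m]$.
\end{proof}

\subsection{Lower bound}
\begin{theorem}[$N^{-q}$ lower bound]\label{thm:lower}
If $d\ge272(N+1)^4$, then
\[
\mathcal R_N(\|\cdot\|_q^q)\ge\frac{q-1}{5632}\,N^{-q}.
\]
\end{theorem}
\begin{proof}
Take $x_0=0$, $L=11/(q-1)$ and $H=m^{q+1}$. Draw $\pi$ uniformly, independently of the method's random seed. Simulate the method, answering its $j$th query with the value and gradient of $f_j$. Denote the simulated queries by $v_1,\ldots,v_N$ and the output by $v_{N+1}$.

By Lemma~\ref{lem:hard}(iii), $v_k$ is determined by the seed and $\pi_1,\ldots,\pi_{k-1}$. Given these, $\pi_k$ is uniform on at least $d-m\ge16m^4$ indices. If $h(v_k)\le2M$, at most $2^{q+1}M\le16m^3$ entries of $v_k$ are at least $1/2$. Therefore $\mathbb P(v_k\notin U_k)\le1/m$.

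Since $N+1=m/2$, with probability at least $1/2$ we have $v_k\in U_k$ for all $k\le N+1$. On this event, Lemma~\ref{lem:hard}(iv) and induction show that the simulation coincides with the run on $f$, and
\[
f(v_{N+1})=f_{N+1}(v_{N+1})\ge m/16.
\]
Hence, for some fixed $\pi$, the error is at least $m/16$ with probability at least $1/2$. The expected error divided by $LH$ is at least $(q-1)/(352m^q)$. Finally, $m^q\le16N^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorems~\ref{thm:dor} and~\ref{thm:abg}. For the lower bound, take $q=1+2\alpha/(1+\alpha)$. Then $(q-1)/(3-q)=\alpha$ and $q-1\ge\alpha$, so Lemma~\ref{lem:power} and Theorem~\ref{thm:lower} apply. This gives the bounds on $\gamma^\star(\alpha)$ for $\alpha>0$. Since $\gamma^\star$ is nondecreasing, $\gamma^\star(0)\le1$, and mirror descent gives equality.
\end{proof}

\begin{remark}[Relative strong convexity]
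Add $\mu h$ to $f$, with $\mu=1/(64m^q)$. The oracle gives no new information, and $\kappa=1+704m^q/(q-1)$. The new minimum lies in $[0,m/64]$, and the initial value is at most $m/8$. So with probability at least $1/2$, the output retains $3/8$ of the initial gap. A constant reduction of the gap therefore needs order $\kappa^{1/q}$ queries. In particular, a global $O(\sqrt\kappa)$ bound fails on the class $\alpha(h)\ge\alpha$ for every $\alpha<1$.
\end{remark}

\section{The Exact Exponent for Power Kernels}\label{sec:exact}
We finally match Theorem~\ref{thm:lower} up to logarithms. Below, $C$ and the constants implied by $\asymp$ depend only on $q$.

\subsection{Algorithm}
We use an accelerated level method in the style of Lan~\cite{Lan}. Fix a level $c\in\R$ and a horizon $n=2^r$ with $r\ge1$. Start from $z_0=x_0$ and $Q_0=\R^d$. For $0\le k<n$, define $\theta_k$, $y_k$ and $x_{k+1}$ as in Algorithm~\ref{alg:abg}, but replace line~4 by
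\begin{equation}\label{eq:level}
Q_{k+1}=Q_k\cap\{z:\ell_{y_k}(z)\le c\},\qquad z_{k+1}=\argmin_{z\in Q_{k+1}}D(z,x_0).
\end{equation}
The run is \emph{aborted} if $Q_{k+1}$ is empty or $D(z_{k+1},x_0)>H$. In that case $\xs\notin Q_{k+1}$, and so $c<f(\xs)$.

\subsection{A scalar estimate}
The kernel has large curvature only near zero. The following lemma charges each close approach of a coordinate of $y_k$ to zero to a sign change of the same coordinate of $z_k$.

In dimension one, put $V(s)=\operatorname{sign}(s)|s|^{q/2}$. For $a\ne b$,
\begin{equation}\label{eq:equiv}
D(a,b)\asymp(a-b)^2(|a|+|b|)^{q-2}\asymp(V(a)-V(b))^2.
\end{equation}
Indeed, the three expressions are homogeneous of degree $q$, and their ratios extend to positive continuous functions on the compact set $|a|+|b|=1$.

\begin{lemma}\label{lem:scalar}
Let $z_0,\ldots,z_n\in\R$, $X_0=0$ and $X_{k+1}=\beta_k(X_k+z_{k+1})$ with $\beta_k\in[0,1]$. Let $W$ be the maximum of $\sum(V(z_b)-V(z_a))^2$ over all families of intervals $[a,b]\subset[0,n]$ with integer endpoints and disjoint interiors. Then
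\[
\sum_{k=0}^{n-1}D(X_k+z_{k+1},X_k+z_k)\le CW.
\]
\end{lemma}
\begin{proof}
Let $R_k=|X_k+z_k|+|X_k+z_{k+1}|$, and call $k$ \emph{exceptional} if $R_k<|X_k|/2$.

If $k$ is not exceptional, then $|z_k|+|z_{k+1}|\le R_k+2|X_k|\le5R_k$. By \eqref{eq:equiv} and $q\le2$, the $k$th term is at most $C(V(z_{k+1})-V(z_k))^2$. These terms sum to at most $CW$.

If $k$ is exceptional, the $k$th term is at most $CR_k^q\le C|X_k|^q$. Moreover,
\[
X_kz_{k+1}<0,\qquad|z_{k+1}|>|X_k|/2,\qquad|X_{k+1}|<|X_k|/2.
\]
Consider a maximal block $\{a+1,\ldots,b\}\subset\{1,\ldots,n\}$ on which $z_j>0$. For $a\le k<b$ we have $(X_{k+1})_-\le(X_k)_-$. At an exceptional $k$ in this range, $X_k<0$ and the negative part is at least halved. If $k_0$ is the first such index, then
\[
\sum_{\substack{a\le k<b\\k\ \text{exceptional}}}|X_k|^q\le2|X_{k_0}|^q\le8z_{k_0+1}^q.
\]
Since $X_{k_0}<0$, also $X_a<0$. Hence $a\ge1$, and maximality gives $z_a\le0$. It follows that
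\[
z_{k_0+1}^q\le(V(z_{k_0+1})-V(z_a))^2.
\]
Negative blocks are treated in the same way. The intervals $[a,k_0+1]$ of different blocks have disjoint interiors, so the exceptional terms also sum to at most $CW$.
\end{proof}

\subsection{Convergence}
\begin{theorem}[Exact exponent $q$]\label{thm:exact}
For every $d\ge1$ and $N\ge2$,
\[
\mathcal R_N(\|\cdot\|_q^q)\le CN^{-q}\ln^4N.
\]
Consequently, $\sup_d\mathcal R_N(\|\cdot\|_q^q)=N^{-q+o(1)}$.
\end{theorem}
\begin{proof}
In Steps 1 and 2 we consider a run that is not aborted.

\medskip\noindent\textbf{Step 1: Reduction to the scalar estimate.}
By \eqref{eq:model} and $\ell_{y_k}(z_{k+1})\le c$,
\[
f(x_{k+1})-c\le(1-\theta_k)(f(x_k)-c)+LD(x_{k+1},y_k).
\]
Put $X_k=kx_k/2$. Then
\[
y_k=\theta_k(X_k+z_k),\qquad x_{k+1}=\theta_k(X_k+z_{k+1}),\qquad
X_{k+1}=\tfrac{k+1}{k+2}(X_k+z_{k+1}).
\]
Multiply the inequality by $(k+1)(k+2)$ and sum. Homogeneity, \eqref{eq:weights} and Lemma~\ref{lem:scalar} give
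\[
f(x_n)-c\le4Ln^{-q}\sum_{k<n}D(X_k+z_{k+1},X_k+z_k)\le CLn^{-q}\sum_{i=1}^dW_i,
\]
where $W_i$ is the quantity $W$ for the $i$th coordinate.

\medskip\noindent\textbf{Step 2: Summation over coordinates.}
We use the dyadic argument of Rademacher and Menshov. Each interval in $[0,n]$ with integer endpoints splits into at most $2r$ dyadic intervals $[j2^l,(j+1)2^l]$, $0\le l\le r$. Intervals with disjoint interiors use different dyadic intervals. By the Cauchy--Schwarz inequality and \eqref{eq:equiv},
\[
\sum_{i=1}^dW_i\le Cr\sum_{[a,b]\ \text{dyadic}}D(z_b,z_a).
\]
For $a\le b$ we have $z_b\in Q_a$, so \eqref{eq:three} and \eqref{eq:level} give $D(z_b,z_a)\le D(z_b,x_0)-D(z_a,x_0)$. For each of the $r+1$ dyadic lengths, the sum telescopes to at most $H$. Hence
\[
f(x_n)\le c+\varepsilon_n,\qquad\varepsilon_n:=CLHr^2n^{-q}.
\]

\noindent\textbf{Step 3: Bisection of the level.}
By \eqref{eq:step}, the point $\bar x=P_{1/L}(x_0)$ satisfies $f(\bar x)-LH\le f(\xs)$. Start from $[c_-,c_+]=[f(\bar x)-LH,f(\bar x)]$ and run the level method at the midpoint $c$. If the run is aborted, set $c_-=c$. Otherwise set $c_+=c$ and $\bar x=x_n$. In both cases $c_-\le f(\xs)$ and $f(\bar x)\le c_++\varepsilon_n$.

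After $2r$ rounds, which use at most $2+2rn$ queries, the error is at most $\varepsilon_n+LH/n^2$. For $N\ge6$, choose the largest $r$ with $2+2rn\le N$. Then $n\asymp N/\ln N$, and the bound follows. Mirror descent covers $N<6$. The last statement follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
For small $\alpha$, the slopes $1/12$ and $2$ in Theorem~\ref{thm:main} leave a gap, and the first has not been optimized. Theorem~\ref{thm:exact} shows that a better choice of $f$ cannot lower the exponent $q$ for power kernels. Whether $\gamma^\star(\alpha)\ge1+\alpha$ holds remains open.
\end{remark}

\end{document}
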